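# Exact Delay Margin for Consensus of Linear Multi-Agent Systems on Undirected Graphs with Direction-Dependent Communication Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers identical linear agents that feed back delayed relative states over a weighted undirected graph, where the two directions of a link may have different delays. We assume that, without delay, the agents reach consensus on all connected graphs whose signless Laplacian has spectral radius at most $q$. For constant delays, we obtain the exact worst-case delay margin over these graphs as an explicit infimum over frequency. For single-input agents with one integrator and otherwise stable dynamics, every smaller delay bound remains valid for slowly varying delays, with a rate bound independent of the graph. If such agents also satisfy monotonicity and slope conditions on their Bode plot, a common delay is the worst constant delay pattern on every bipartite graph of the class. It is not the worst pattern for almost every admissible weighting of any other graph.

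## I. Introduction

In many consensus protocols, each agent reacts to measurements of its state relative to those of its neighbors. These measurements arrive late, and large delays destroy consensus. The largest bound below which every pattern of delays is harmless is called the delay margin. Even on a bidirectional link, the two agents process the measurement separately, so the delays $\tau_{ij}$ and $\tau_{ji}$ need not agree.

Ref. [1] allows such direction-dependent delays for general linear agents and proposes a linear matrix inequality test. When all the delay bounds are equal, the matrices in that test which weigh differences between delayed signals can be made arbitrarily large at no cost. The test then reduces to one for a single common delay. This feature comes from replacing differences of bounds by differences of delays in the proof, a step on which we do not rely. It does suggest a question: when is a common delay really the worst case, and what does direction dependence cost otherwise?

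In the literature, exact margins are available for a common delay. For single integrators on an undirected graph, Ref. [2] obtains $\pi/(2\lambda_N)$, where $\lambda_N$ is the largest Laplacian eigenvalue, and Ref. [3] treats general linear agents. Ref. [4] proves that $\pi/(2\lambda_N)$ remains exact on every undirected graph for non-uniform constant delays with $\tau_{ij}=\tau_{ji}$. That symmetry is also assumed in recent work on protocols without self-delay [5].

The closest frequency-domain results are those of Münz, Papachristodoulou and Allgöwer [6, 7], whose set-valued Nyquist conditions hold for arbitrary undirected topologies. One of them allows different delays on the two states in a relative measurement, and hence gives a sufficient test for direction-dependent delays. Lestas and Vinnicombe [8, 9] obtain scalable sufficient conditions from a spectral enclosure called the S-hull. To our knowledge, the exact margin for direction-dependent delays has not been determined, and neither have the graphs on which it equals the uniform margin.

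This paper makes three contributions, all for undirected graphs and gains that achieve consensus without delay.

1. We show that an S-hull describes the possible eigenvalues of the delayed Laplacian exactly, up to boundary points. This gives the exact constant-delay margin over all graphs with a given bound on the signless Laplacian, for agents of any order and input dimension.
2. For single-input agents with one integrator and otherwise stable dynamics, we show that the margin persists under slow variation of the delays, uniformly over these graphs.
3. Under additional Bode conditions, we show that a common delay is the worst case for all admissible weights if and only if the graph is bipartite. In particular, the theorem of [4] extends to $\tau_{ij}\ne\tau_{ji}$ on bipartite graphs, and fails for almost every weighting of every other graph.

Section II gives the preliminaries and the problem, and Section III describes the protocol. Section IV contains the main results, Section V gives examples, and Section VI concludes. Auxiliary proofs are in the Appendix.

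## II. Preliminaries and Problem Formulation

### A. Notations

The imaginary unit is $\mathrm i$, the conjugate transpose is $(\cdot)^*$, and $\otimes$ is the Kronecker product. We write $\mathbf 1$ for a vector of ones and $\mathbf e_i$ for a coordinate vector. A vector is *nonconstant* if it is not a multiple of $\mathbf 1$. Norms are Euclidean for vectors, $L^2$ for signals, and induced for operators. The infimum of the empty set is $\infty$.

### B. Preliminaries

Every graph $\mathcal G$ in this paper is connected and undirected, with $N\ge2$ nodes, no loops, and weights $a_{ij}=a_{ji}$ that are positive on edges and zero elsewhere. Let $\mathcal A=[a_{ij}]$, and let $\mathcal D$ be the diagonal matrix of the degrees $d_i=\sum_j a_{ij}$. The Laplacian $\mathbf L=\mathcal D-\mathcal A$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

Let $q(\mathcal G)$ be the largest eigenvalue of the signless Laplacian $\mathcal D+\mathcal A$. Then

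$$\sum_{i<j}a_{ij}(|\xi_i|+|\xi_j|)^2\le q(\mathcal G)\|\boldsymbol\xi\|^2\qquad(\boldsymbol\xi\in\mathbb C^N),\tag{1}$$

and $\max_i d_i\le\lambda_N\le q(\mathcal G)$. If $\mathcal G$ is bipartite, changing signs on one side shows that $q(\mathcal G)=\lambda_N$. For $q>0$, let $\mathfrak G_q$ be the class of graphs, of any size, with $q(\mathcal G)\le q$.

We use two standard facts.

**Lemma II.1** [10]. *All solutions of $\dot{\mathbf z}(t)=\sum_k\mathbf F_k\mathbf z(t-\tau_k)$, with finitely many constant delays $\tau_k\ge0$, tend to zero if and only if $\det(s\mathbf I-\sum_k\mathbf F_ke^{-s\tau_k})$ has no zero with $\operatorname{Re}s\ge0$.*

**Lemma II.2** (method of continuity). *Let $\mathcal T_\theta$, $0\le\theta\le1$, be a norm-continuous family of bounded operators on a Banach space, with $\|\mathbf v\|\le C\|\mathcal T_\theta\mathbf v\|$ for all $\theta$ and $\mathbf v$. If $\mathcal T_0$ is invertible, so is $\mathcal T_1$.*

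### C. Problem Formulation

The agents obey

$$\dot{\mathbf x}_i=\mathbf A\mathbf x_i+\mathbf B\mathbf u_i,\qquad \mathbf x_i\in\mathbb R^n,\quad\mathbf u_i\in\mathbb R^m,\quad i=1,\dots,N.\tag{2}$$

We fix a gain $\mathbf K\in\mathbb R^{m\times n}$ and a number $q>0$.

**Assumption II.3.** *$\mathbf A-\lambda\mathbf B\mathbf K$ is Hurwitz for $0<\lambda\le q$.*

For the protocol below, this is equivalent to delay-free consensus on all of $\mathfrak G_q$. Necessity follows by taking two agents joined with weight $\lambda/2$. The problem is to find how much direction-dependent delay these networks tolerate.

## III. Distributed Control Protocol

**Definition III.1.** *The agents reach consensus if $\mathbf x_i(t)-\mathbf x_j(t)\to0$ for all $i,j$ and all continuous initial functions.*

We use the protocol of [1], with the negative feedback sign that appears in its error dynamics:

$$\mathbf u_i(t)=-\mathbf K\sum_j a_{ij}\big[\mathbf x_i(t-\tau_{ij}(t))-\mathbf x_j(t-\tau_{ij}(t))\big].\tag{3}$$

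No relation between $\tau_{ij}$ and $\tau_{ji}$ is imposed.

**Definition III.2.** *The margin $h(\mathcal G)$ is the supremum of the $\bar\tau$ such that consensus holds for all constant delays $\tau_{ij}\in[0,\bar\tau]$. The uniform margin $h_{\rm u}(\mathcal G)$ is defined in the same way, with all delays equal. The margin of the class is $h^\star=\inf_{\mathcal G\in\mathfrak G_q}h(\mathcal G)$.*

Let $\mathbf L_{ij}=a_{ij}\mathbf e_i(\mathbf e_i-\mathbf e_j)^{\rm T}$. Following [1], put

$$\mathbf U=[\mathbf 1\ \ {-\mathbf I_{N-1}}],\qquad \mathbf W=[\mathbf 0\ \ {-\mathbf I_{N-1}}]^{\rm T},\qquad \bar{\mathbf L}_{ij}=\mathbf U\mathbf L_{ij}\mathbf W.$$

Since $\mathbf I-\mathbf W\mathbf U=\mathbf 1\mathbf e_1^{\rm T}$ and $\mathbf L_{ij}\mathbf 1=\mathbf 0$, we have $\mathbf U\mathbf L_{ij}=\bar{\mathbf L}_{ij}\mathbf U$. With $\mathbf x$ the stacked state, the consensus error $\mathbf z=(\mathbf U\otimes\mathbf I_n)\mathbf x$ therefore satisfies

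$$\dot{\mathbf z}(t)=(\mathbf I\otimes\mathbf A)\mathbf z(t)-\sum_{i,j}(\bar{\mathbf L}_{ij}\otimes\mathbf B\mathbf K)\,\mathbf z(t-\tau_{ij}(t)).\tag{4}$$

For constant delays, define $\mathbf L(s)=\sum_{i,j}e^{-s\tau_{ij}}\mathbf L_{ij}$ and $\bar{\mathbf L}(s)=\mathbf U\mathbf L(s)\mathbf W$. The latter represents the map induced by $\mathbf L(s)$ on $\mathbb C^N/\mathbb C\mathbf 1$. Its eigenvalues are eigenvalues of $\mathbf L(s)$, and they include all those that have a nonconstant eigenvector.

## IV. Main Results

The first lemma reduces consensus under constant delays to a question about eigenvalues.

**Lemma IV.1.** *Let Assumption II.3 hold and $\mathcal G\in\mathfrak G_q$. Consensus fails for some constant delays in $[0,\bar\tau]$ if and only if, for some such delays and some $\omega>0$, an eigenvalue $\nu$ of $\bar{\mathbf L}(\mathrm i\omega)$ satisfies*

$$\det(\mathrm i\omega\mathbf I-\mathbf A+\nu\mathbf B\mathbf K)=0.$$

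*The same holds when only equal delays are allowed.*

*Proof.* See the Appendix. ∎

### A. Spectrum of the Delayed Laplacian

The matrix $\mathbf L(\mathrm i\omega)$ has the form $\mathbf L_\theta=\sum_{i,j}e^{-\mathrm i\theta_{ij}}\mathbf L_{ij}$, with phases $\theta_{ij}=\omega\tau_{ij}$. For $0<\phi\le2\pi$, define the compact convex set

$$\Sigma_\phi=\big\{w\in\mathbb C:\ |w|\le1,\ \ |w|-\operatorname{Re}(we^{\mathrm i\phi/2})\le1-\cos(\phi/2)\big\}.\tag{5}$$

It is the part of the unit disc inside a parabola with focus at the origin. The set $\Sigma_{2\pi}$ is the whole disc, and we put $\Sigma_\phi=\Sigma_{2\pi}$ for $\phi>2\pi$. If $w=\zeta^2$, the second inequality in (5) reads

$$|\operatorname{Im}(\zeta e^{\mathrm i\phi/4})|\le\sin(\phi/4).\tag{6}$$

Thus $\Sigma_\phi$ is the square of the convex hull of the square roots of the arc $\{e^{-\mathrm i\theta}:0\le\theta\le\phi\}$. This is the S-hull of the arc in the sense of [8]. Part (a) below is an enclosure of the kind developed there, and the main point is the converse (b).

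**Theorem IV.2.** *Let $0<\phi\le2\pi$.*

*(a) If $\mathcal G\in\mathfrak G_q$ and all $\theta_{ij}\in[0,\phi]$, then $\boldsymbol\xi^*\mathbf L_\theta\boldsymbol\xi\in q\Sigma_\phi$ for every unit vector $\boldsymbol\xi$. In particular, the spectrum of $\mathbf L_\theta$ lies in $q\Sigma_\phi$.*

*(b) Every interior point of $q\Sigma_\phi$ is an eigenvalue of $\mathbf L_\theta$, with a nonconstant eigenvector, for some bipartite $\mathcal G\in\mathfrak G_q$ and some phases $\theta_{ij}\in[0,\phi]$.*

*Proof.* By scaling the weights, we may take $q=1$.

(a) Let $c_{ij}=e^{\mathrm i(\theta_{ij}-\phi/2)}$, so that $|1-c_{ij}|\le2\sin(\phi/4)$. For each edge with $i<j$, put

$$f_{ij}=\sqrt{a_{ij}}\,(\xi_i-\xi_j),\qquad g_{ij}=\sqrt{a_{ij}}\,(c_{ij}\xi_i-c_{ji}\xi_j).$$

Then $\mathbf g^*\mathbf f=e^{\mathrm i\phi/2}\boldsymbol\xi^*\mathbf L_\theta\boldsymbol\xi$. By (1), $\|\mathbf f\|\le1$, $\|\mathbf g\|\le1$ and $\|\mathbf f-\mathbf g\|\le2\sin(\phi/4)$. Hence $|\mathbf g^*\mathbf f|\le1$, and

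$$|\mathbf g^*\mathbf f|-\operatorname{Re}\mathbf g^*\mathbf f\le\tfrac12\big(\|\mathbf f\|^2+\|\mathbf g\|^2\big)-\operatorname{Re}\mathbf g^*\mathbf f=\tfrac12\|\mathbf f-\mathbf g\|^2\le1-\cos(\phi/2).$$

(b) Let $\mathcal S$ be the set of numbers attained as in the statement. We show that $\mathcal S$ is convex and that its closure contains the boundary of $\Sigma_\phi$.

*Convexity.* Suppose two graphs attain $w$ and $w'$, with eigenvectors $\boldsymbol\xi$ and $\boldsymbol\xi'$, and let $0<t<1$. Multiply their weights by $t$ and $1-t$, and form the Cartesian product, in which each edge inherits its two phases. The product is connected and bipartite, and its matrix is

$$t\,\mathbf L_\theta\otimes\mathbf I+(1-t)\,\mathbf I\otimes\mathbf L'_{\theta'}.$$

Its signless Laplacian is the analogous sum, so the product belongs to $\mathfrak G_1$. The nonconstant vector $\boldsymbol\xi\otimes\boldsymbol\xi'$ has eigenvalue $tw+(1-t)w'$.

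*The boundary.* Put $\gamma=e^{-\mathrm i\phi/2}$. By (5) and (6), every boundary point of $\Sigma_\phi$ has one of the forms

$$e^{-\mathrm i\theta}\quad(0\le\theta\le\phi),\qquad\qquad(\alpha-\beta\gamma)^2\quad(\alpha,\beta\ge0,\ \alpha+\beta=1).$$

The first is attained by two agents with weight $1/2$ and equal phases. For the second, it suffices to approximate the points with positive rational $\alpha,\beta$.

Take layers $p=0,\dots,\ell$ with $N_p$ agents each, where the integers $N_p$ satisfy $N_{p+1}/N_p=\alpha^2/\beta^2$. Join every agent of layer $p$ to every agent of layer $p+1$, with weight $\alpha^2/N_{p+1}=\beta^2/N_p$. Each agent then has total weight $\alpha^2$ toward the next layer and $\beta^2$ toward the previous one, where these exist.

This graph is connected and bipartite. Let $\boldsymbol\eta$ be the positive vector equal to $\eta_p=(\beta/\alpha)^p$ on layer $p$. Since

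$$\alpha^2(\eta_p+\eta_{p+1})=\alpha\eta_p,\qquad\beta^2(\eta_p+\eta_{p-1})=\beta\eta_p,$$

we have $(\mathcal D+\mathcal A)\boldsymbol\eta\le\boldsymbol\eta$ entrywise. Hence $q(\mathcal G)\le1$.

Let each agent measure the next layer with phase $0$ and the previous layer with phase $\phi$. Vectors that take a single value $\xi_p$ on each layer form an invariant subspace. With $\delta_p=\xi_p-\xi_{p-1}$ for $1\le p\le\ell$ and $\delta_0=\delta_{\ell+1}=0$,

$$(\mathbf L_\theta\boldsymbol\xi)_p=-\alpha^2\delta_{p+1}+\beta^2\gamma^2\delta_p.$$

The map induced on the differences is therefore

$$\delta_p\mapsto-\alpha^2\delta_{p+1}+(\alpha^2+\beta^2\gamma^2)\delta_p-\beta^2\gamma^2\delta_{p-1}.$$

This tridiagonal Toeplitz matrix has the eigenvalue

$$\alpha^2+\beta^2\gamma^2-2\alpha\beta\gamma\cos\frac{\pi}{\ell+1}.$$

As $\ell\to\infty$, it tends to $(\alpha-\beta\gamma)^2$, which is nonzero because $\gamma\ne1$. A nonzero eigenvalue of $\mathbf L_\theta$ has a nonconstant eigenvector, so these eigenvalues belong to $\mathcal S$ for large $\ell$.

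By convexity, the closure of $\mathcal S$ contains all of $\Sigma_\phi$. A convex set in the plane has the same interior as its closure, which proves (b). ∎

### B. The Exact Margin

For $w=\rho e^{-\mathrm i\vartheta}$, with $0\le\rho\le1$ and $0\le\vartheta<2\pi$, define

$$\Phi(w)=4\arg\big(1+\sqrt\rho\,e^{\mathrm i\vartheta/2}\big)\in[0,2\pi).\tag{7}$$

On the unit circle, $\Phi(w)=\vartheta$.

**Theorem IV.3.** *Under Assumption II.3,*

$$h^\star=\inf\Big\{\frac{\Phi(w)}{\omega}:\ \omega>0,\ |w|\le1,\ \det(\mathrm i\omega\mathbf I-\mathbf A+qw\mathbf B\mathbf K)=0\Big\}.\tag{8}$$

*The value is unchanged if $\mathfrak G_q$ is restricted to its bipartite members.*

*Proof.* Let $0<\phi\le2\pi$, $\psi=\phi/4$ and $\sigma=\sqrt\rho\,e^{\mathrm i\vartheta/2}$. With $\zeta=\bar\sigma$, inequality (6) splits into

$$\operatorname{Im}\big((1+\sigma)e^{-\mathrm i\psi}\big)\le0,\qquad \operatorname{Im}\sigma\,\cos\psi+(1-\operatorname{Re}\sigma)\sin\psi\ge0.$$

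The second inequality always holds, and it is strict if $\rho<1$. The first says that $\Phi(w)\le\phi$. Consequently, for $|w|\le1$,

$$w\in\Sigma_\phi\iff\Phi(w)\le\phi,\tag{9}$$

and $w$ is an interior point if $|w|<1$ and $\Phi(w)<\phi$. Both statements are trivial for $\phi>2\pi$.

Let $\bar\tau>0$ be smaller than the right side of (8). By Theorem IV.2(a) and (9), every eigenvalue of $\bar{\mathbf L}(\mathrm i\omega)$ has the form $qw$ with $|w|\le1$ and $\Phi(w)\le\omega\bar\tau$. The determinant in (8) cannot vanish at such a pair, so Lemma IV.1 gives consensus.

Conversely, let $(\omega,w)$ be admissible in (8) and let $\bar\tau>\Phi(w)/\omega$. If $|w|=1$, take two agents with weight $q/2$ and common delay $\vartheta/\omega$. If $|w|<1$, apply Theorem IV.2(b) with $\phi=\min(\omega\bar\tau,2\pi)$, and set $\tau_{ij}=\theta_{ij}/\omega$. In both cases $qw$ is an eigenvalue of $\bar{\mathbf L}(\mathrm i\omega)$ for a bipartite graph in $\mathfrak G_q$ with delays in $[0,\bar\tau]$. By Lemma IV.1, its margin is at most $\bar\tau$. ∎

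**Remark IV.4.** For a common delay $\tau$, the eigenvalues of $\bar{\mathbf L}(\mathrm i\omega)$ are $\lambda_ke^{-\mathrm i\omega\tau}$, $k\ge2$. Hence $\inf_{\mathfrak G_q}h_{\rm u}$ is given by (8) with $w\ne0$ and with $\vartheta$ in place of $\Phi(w)$. The cost of direction dependence is exactly the replacement of the phase margin by (7).

For $m=1$, let $H(s)=\mathbf K(s\mathbf I-\mathbf A)^{-1}\mathbf B$. Then

$$\det(s\mathbf I-\mathbf A+\nu\mathbf B\mathbf K)=\det(s\mathbf I-\mathbf A)\,(1+\nu H(s)).$$

Away from eigenvalues of $\mathbf A$, the pairs in (8) are therefore read from the Bode plot:

$$\rho(\omega)=\frac1{q|H(\mathrm i\omega)|}\le1,\qquad\vartheta(\omega)=\pi+\arg H(\mathrm i\omega)\pmod{2\pi}.\tag{10}$$

**Corollary IV.5.** *Let $m=1$ and let Assumption II.3 hold. Then $h^\star>0$ if and only if $\mathbf A$ has no eigenvalue on the imaginary axis, except possibly an algebraically simple eigenvalue at zero.*

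*Proof.* If $\mathrm i\omega$ is an eigenvalue with $\omega>0$, then $(\omega,0)$ is admissible in (8), and $h^\star=0$.

Suppose zero is an eigenvalue of algebraic multiplicity $k\ge1$. Assumption II.3 excludes cancellation at zero, so $H(s)=\kappa s^{-k}(1+O(s))$ with real $\kappa\ne0$. As $\lambda\downarrow0$, $k$ eigenvalues of $\mathbf A-\lambda\mathbf B\mathbf K$ are asymptotic to the $k$th roots of $-\lambda\kappa$. This forces $k\le2$ and $\kappa>0$.

If $k=2$, then $\sqrt\rho$ and $\sin(\vartheta/2)$ are both $O(\omega)$ as $\omega\to0$. Thus $\Phi=O(\omega^2)$ and $h^\star=0$. If $k=1$, then $\rho\sim\omega/(q\kappa)$ and $\vartheta\to\pi/2$, so $\Phi/\omega\to\infty$ as $\omega\to0$.

Finally, let the stated condition hold, and suppose $\Phi(w_l)/\omega_l\to0$ along admissible pairs. The $\omega_l$ are bounded, so we may assume $(\omega_l,w_l)\to(\omega,w)$. By (9), $w\in\bigcap_{\phi>0}\Sigma_\phi=[0,1]$. Assumption II.3 forces $w=0$. Hence $\mathrm i\omega$ is an eigenvalue of $\mathbf A$, so $\omega=0$ and $k=1$. This contradicts the preceding paragraph. ∎

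In particular, double integrators have no positive margin that is valid on all of $\mathfrak G_q$. A related delay-free fragility is known for directed graphs [11]. Here the weights are symmetric, and only the delays have a direction.

### C. Time-varying Delays

**Assumption IV.6.** *$m=1$, and $\mathbf A$ has a simple eigenvalue at zero and all other eigenvalues in the open left half-plane.*

Under Assumptions II.3 and IV.6, we have $h^\star>0$ and $H(s)\sim\kappa/s$ as $s\to0$, with $\kappa>0$.

**Theorem IV.7.** *Let Assumptions II.3 and IV.6 hold, and let $0<\bar\tau<h^\star$. There is a $\mu>0$, depending only on $\mathbf A,\mathbf B,\mathbf K,q,\bar\tau$, such that consensus holds on every $\mathcal G\in\mathfrak G_q$ for all Lipschitz delays with*

$$0\le\tau_{ij}(t)\le\bar\tau,\qquad|\dot\tau_{ij}(t)|\le\mu\quad\text{almost everywhere}.$$

*No such $\mu$ exists if $\bar\tau>h^\star$.*

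*Proof.* The last statement holds because constant delays are admissible. The first is proved in the Appendix. ∎

Freezing slowly varying coefficients is a classical idea [12]. The usual argument needs a uniform exponential decay rate, which is unavailable here because $\lambda_2$ can be arbitrarily small. The Appendix uses the enclosure of Theorem IV.2(a) in its place.

### D. When a Common Delay Is the Worst Case

**Assumption IV.8.** *$\frac{d}{d\omega}|H(\mathrm i\omega)|<0$ for all $\omega>0$. On the interval where $q|H(\mathrm i\omega)|\ge1$, the continuous phase $\arg H(\mathrm i\omega)$ is nonincreasing and $\omega^2|H(\mathrm i\omega)|$ is nondecreasing.*

The last condition says that, below crossover, the gain falls by at most 40 dB per decade. Under Assumptions II.3, IV.6 and IV.8, $\vartheta(\omega)$ starts at $\pi/2$. It cannot reach zero on this interval, since that would violate Assumption II.3.

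For $0<\lambda\le q$, let $\omega_\lambda$ solve $\lambda|H(\mathrm i\omega_\lambda)|=1$, and put

$$T(\lambda)=\vartheta(\omega_\lambda)/\omega_\lambda.$$

This is the classical delay margin of the single loop $\lambda H$. It is strictly decreasing in $\lambda$. For single integrators with unit gain, $T(\lambda)=\pi/(2\lambda)$.

**Remark IV.9.** Given Assumptions II.3 and IV.6, the second sentence of Assumption IV.8 is automatic for $H(s)=\kappa/(s\,p(s))$, where $p$ is a Hurwitz polynomial of any degree with $p(0)=1$. Indeed, the phase is nonincreasing, and below crossover the phases $\theta_l$ of the real linear and quadratic factors of $p$ sum to less than $\pi/2$. Differentiation shows that the modulus of each factor has log-log slope at most $\sin^2\theta_l$. Since $\sum_l\sin^2\theta_l\le\sin^2\sum_l\theta_l\le1$, the function $\omega/|p(\mathrm i\omega)|$ is nondecreasing there.

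We need a genericity property. Related statements on simple spectra and Fiedler vectors appear in [13].

**Lemma IV.10.** *Fix a connected graph with $N\ge3$. For almost every choice of positive edge weights, $\lambda_N$ is simple, and its eigenvector has nonzero, pairwise distinct entries.*

*Proof.* See the Appendix. ∎

**Theorem IV.11.** *Let Assumptions II.3, IV.6 and IV.8 hold.*

*(a) Every $\mathcal G\in\mathfrak G_q$ satisfies*

$$T(q(\mathcal G))\le h(\mathcal G)\le h_{\rm u}(\mathcal G)=T(\lambda_N).$$

*In particular, $h(\mathcal G)=T(\lambda_N)$ if $\mathcal G$ is bipartite.*

*(b) On any connected graph that is not bipartite, $h(\mathcal G)<h_{\rm u}(\mathcal G)$ for almost every choice of positive edge weights with $q(\mathcal G)\le q$.*

*Proof.* (a) Lemma IV.1 gives $h_{\rm u}(\mathcal G)=\min_{k\ge2}T(\lambda_k)=T(\lambda_N)$, and $h\le h_{\rm u}$ by definition. The assumptions persist when $q$ is lowered, so for the first inequality we may take $q=q(\mathcal G)$.

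For $0\le\vartheta\le\pi$, the function $t\mapsto\arg(1+te^{\mathrm i\vartheta/2})$ has the nonincreasing derivative $\sin(\vartheta/2)/|1+te^{\mathrm i\vartheta/2}|^2$. It is therefore concave on $[0,1]$, with end values $0$ and $\vartheta/4$. Hence

$$\Phi(w)\ge\sqrt\rho\,\vartheta,\tag{11}$$

with equality at $\rho=1$. By (10),

$$\frac{\Phi}{\omega}\ge\frac{\vartheta(\omega)}{\sqrt{q\,\omega^2|H(\mathrm i\omega)|}},\qquad0<\omega\le\omega_q.$$

The right side is nonincreasing, and at $\omega_q$ both sides equal $T(q)$. Theorem IV.3 gives $h(\mathcal G)\ge h^\star=T(q)$.

(b) Take weights as in Lemma IV.10, and let $\boldsymbol\xi$ be a real unit eigenvector for $\lambda_N$. Because the graph is not bipartite, some edge joins two entries of the same sign. After changing the sign of $\boldsymbol\xi$ if necessary, label its ends so that $0<\xi_i<\xi_j$.

Set $\tau_{ij}=\tau-\varepsilon$, and let every other delay, including $\tau_{ji}$, equal $\tau$. Then

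$$\mathbf L(s)=e^{-s\tau}\big(\mathbf L+(e^{s\varepsilon}-1)\mathbf L_{ij}\big).$$

This matrix has an eigenvalue $e^{-s\tau}\Lambda(s\varepsilon)$, where $\Lambda$ is analytic near zero, $\Lambda(0)=\lambda_N$, and

$$\Lambda'(0)=a_{ij}\xi_i(\xi_i-\xi_j)=-c\lambda_N,\qquad c>0.$$

Being nonzero, it is also an eigenvalue of $\bar{\mathbf L}(s)$. By the factorization (12) in the Appendix, solutions of $H(s)e^{-s\tau}\Lambda(s\varepsilon)=-1$ are characteristic roots of (4).

For $\tau=T(\lambda_N)$ and $\varepsilon=0$, one solution is $s=\mathrm i\omega$ with $\omega=\omega_{\lambda_N}$. At this point,

$$\operatorname{Re}\frac{H'(s)/H(s)-\tau}{cs}=-\frac1{c\omega}\frac d{d\omega}\log|H(\mathrm i\omega)|>0.$$

In particular $H'/H-\tau\ne0$, so the implicit function theorem applies. Logarithmic differentiation shows that the fraction on the left equals $(ds/d\varepsilon)^{-1}$. The root thus enters the open right half-plane for small $\varepsilon>0$. It stays there when $\tau$ is lowered slightly, and all delays are then smaller than $h_{\rm u}(\mathcal G)$. ∎

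In part (b), the instability is produced by making one measurement arrive *earlier*.

## V. Illustrative Examples

All values below are obtained analytically.

**Second-order agents on bipartite graphs.** Take the system matrices of [1] with a different gain:

$$\mathbf A=\begin{bmatrix}-2&2\\-1&1\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}1\\0\end{bmatrix},\qquad\mathbf K=\begin{bmatrix}0&-k\end{bmatrix},\quad k>0.$$

Then $H(s)=k/(s(s+1))$, and all three assumptions hold for every $q$. On any bipartite graph with $k\lambda_N=\sqrt2$, the crossover frequency is $1$, and the margin for direction-dependent delays is exactly $\pi/4$.

**A triangle.** Take single integrators with unit gain and weights $a_{12}=1$, $a_{13}=6$, $a_{23}=9$. Then $\lambda_3=23$ is simple, with eigenvector $(1,2,-3)$. Applying $\mathcal D+\mathcal A$ to the vector $(4,7,10)$ shows that $q(\mathcal G)<24$. The proof of Theorem IV.11, with $\tau_{12}$ shortened, gives

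$$\pi/48<h(\mathcal G)<\pi/46.$$

With symmetric delays, the margin is exactly $\pi/46$ by [4].

**Lightly damped vehicles.** Let $q=1$ and $H(s)=(1+s)/(s(s+b))$, with drag $0<b<1$. Here

$$\rho=\omega\sqrt{\frac{\omega^2+b^2}{1+\omega^2}},\qquad\vartheta=\arctan\omega+\arctan\frac b\omega\ge2\arctan\sqrt b.$$

The condition $\rho\le1$ implies $\omega<1.28$. Hence $h_{\rm u}(\mathcal G)\ge(\arctan1.28)/1.28>0.7$ on all of $\mathfrak G_1$, whatever the drag. In contrast,

$$\sqrt b\le h^\star\le4\sqrt b.$$

The upper bound is (8) at $\omega=\sqrt b$, where $\rho=b$ and $\vartheta=2\arctan\sqrt b$. The lower bound follows from (11) and $\sqrt\rho/\omega\ge(1+\omega^2)^{-1/4}$. Direction dependence can therefore reduce a positive margin by an arbitrarily large factor.

## VI. Conclusion

We have determined the exact constant-delay margin of linear agents over undirected graphs with a bounded signless Laplacian, when the delays depend on direction. For single-input agents with one integrator and otherwise stable dynamics, every smaller bound also tolerates slow variation, uniformly in the graph. Under additional Bode conditions, a common delay is the worst case for all admissible weights exactly on bipartite graphs. We have not obtained the exact margin of an individual non-bipartite graph or an explicit value of the rate $\mu$. Rapidly varying delays and directed weights are not covered.

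## Appendix

### Proof of Lemma IV.1

Triangularizing $\bar{\mathbf L}(s)$ for each fixed $s$ shows that the characteristic function of (4) is

$$\prod_\nu\det(s\mathbf I-\mathbf A+\nu\mathbf B\mathbf K),\tag{12}$$

where $\nu$ runs over the eigenvalues of $\bar{\mathbf L}(s)$ with multiplicity. Since $\mathbf U$ is onto, Lemma II.1 shows that consensus is equivalent to the absence of zeros with $\operatorname{Re}s\ge0$. In particular, a zero $\mathrm i\omega$ excludes consensus.

Conversely, suppose consensus fails, and multiply all delays by $\theta\in[0,1]$. At $\theta=0$ there are no zeros with $\operatorname{Re}s\ge0$, by Assumption II.3. Such zeros are bounded uniformly in $\theta$, so Rouché's theorem gives a zero on the imaginary axis for some $\theta$. It is not the origin, because the value of (12) at $s=0$ does not depend on the delays. By conjugate symmetry, we may take $\omega>0$. The scaling preserves equality of the delays, which proves the last statement. ∎

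### Proof of Theorem IV.7

Below, $C$ denotes constants that depend only on $\mathbf A,\mathbf B,\mathbf K,q,\bar\tau$.

*Step 1: a feedback equation.* Index edge signals by ordered pairs of neighbors, and define

$$(\mathbf Y\boldsymbol\xi)_{ij}=\sqrt{a_{ij}}(\xi_i-\xi_j),\qquad(\mathbf X\mathbf f)_i=\sum_j\sqrt{a_{ij}}f_{ij},\qquad(\mathbf J_\tau\mathbf v)_{ij}(t)=\int_{t-\tau_{ij}(t)}^tv_{ij}(\sigma)\,d\sigma.$$

Then $\mathbf X\mathbf Y=\mathbf L$, $\mathbf Y^{\rm T}\mathbf Y=2\mathbf L$ and $\mathbf X\mathbf X^{\rm T}=\mathcal D$. Thus $\|\mathbf X\|^2\le q$ and $\|\mathbf Y\|^2\le2q$. Also $\|\mathbf J_\tau\|\le\bar\tau$.

Shift the time origin by $\bar\tau$, so that the solution is continuously differentiable on $[-\bar\tau,\infty)$. With $y_i=\mathbf K\mathbf x_i$ and $\mathbf v=\mathbf Y\dot{\mathbf y}$, the protocol becomes

$$\mathbf u=-\mathbf L\mathbf y+\mathbf X\mathbf J_\tau\mathbf v.$$

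Hence $\mathbf z$ is the state of the exponentially stable delay-free error system, with input $\mathbf J_\tau\mathbf v$ and output $\mathbf v$. Restricting $\mathbf v$ to $[0,\infty)$ and extending it by zero gives

$$(\mathbf I-\mathbf M\mathbf J_\tau)\mathbf v=\mathbf f,\qquad\mathbf M(s)=sH(s)\,\mathbf Y(\mathbf I+H(s)\mathbf L)^{-1}\mathbf X.\tag{13}$$

Here $\mathbf M$ is causal and stable, and $\mathbf f\in L^2(0,\infty)$ accounts for the initial data.

*Step 2: uniform continuity of $\mathbf M$.* By polar decomposition of $\mathbf Y$, we have $\mathbf M(\mathrm i\omega)=\sqrt2\,\mathbf V g(\mathbf L,\omega)\mathbf X$, where $\|\mathbf V\|\le1$ and

$$g(\lambda,\omega)=\frac{\sqrt\lambda\;\mathrm i\omega H(\mathrm i\omega)}{1+\lambda H(\mathrm i\omega)}.$$

The denominator is bounded away from zero for $0\le\lambda\le q$ and $\omega\ne0$. Near $\omega=0$ this holds because the phase of $H$ tends to $\mp\pi/2$, and for large $|\omega|$ because $H\to0$. In between, it follows from Assumption II.3 and compactness.

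Since $sH(s)$ is proper and stable, $|g|\le C\sqrt\lambda$, and $g$ extends continuously to the compact set $[0,q]\times[-\infty,\infty]$. Therefore

$$\|\mathbf M(\mathrm i\omega)\|\le C,\qquad\|\mathbf M(\mathrm i\omega)-\mathbf M(\mathrm i\omega')\|\le\Omega(|\omega-\omega'|),\tag{14}$$

where $\Omega$ is bounded, tends to zero at zero, and is independent of the graph.

*Step 3: constant delays.* For constant delays in $[0,\bar\tau]$, the matrix inversion lemma gives, at $s=\mathrm i\omega$,

$$(\mathbf I-\mathbf M\mathbf J_\tau)^{-1}=\mathbf I+\mathbf Y\,H(\mathbf I+H\mathbf L(s))^{-1}\mathbf X\operatorname{diag}(1-e^{-s\tau_{ij}}).$$

For a unit vector $\boldsymbol\xi$, we have $\|(\mathbf I+H\mathbf L(s))\boldsymbol\xi\|\ge|1+H\boldsymbol\xi^*\mathbf L(s)\boldsymbol\xi|$. By Theorem IV.2(a), for $\omega>0$ the norm of the inverse above is at most

$$1+\sqrt2\,q\,\min(2,\omega\bar\tau)\max_{w\in\Sigma_{\omega\bar\tau}}\frac{|H(\mathrm i\omega)|}{|1+qwH(\mathrm i\omega)|}.\tag{15}$$

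The denominator does not vanish, by (8), (9) and $\bar\tau<h^\star$. Thus the inverses exist, and (15) is bounded on compact subsets of $(0,\infty)$ and as $\omega\to\infty$.

As $\omega\to0$, consider the 2-Lipschitz function $\nu\mapsto|\nu|-\operatorname{Re}(\nu e^{\mathrm i\omega\bar\tau/2})$. It is $O(\omega^2)$ on $q\Sigma_{\omega\bar\tau}$, and it equals $(1+o(1))\omega/\kappa$ at $\nu=-1/H(\mathrm i\omega)$. Hence $|1/H+qw|\ge\omega/(3\kappa)$ for small $\omega$, and (15) is bounded there too. Conjugate symmetry and Plancherel's theorem give

$$\|\mathbf v\|\le C\|(\mathbf I-\mathbf M\mathbf J_\tau)\mathbf v\|\qquad\text{for all }\mathbf v\in L^2(\mathbb R).\tag{16}$$

*Step 4: slowly varying delays.* Extend the delays as constants to negative times. Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\|\chi\|=1$. For $R>0$ and $b\in\mathbb R$, put $\chi_b(t)=R^{-1/2}\chi((t-b)/R)$.

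Let $\|\cdot\|_\sharp$ be the $L^2$ norm in $(t,b)$, so that $\|\chi_b\mathbf v\|_\sharp=\|\mathbf v\|$. Write $\tau(b)$ for the delays frozen at time $b$, and use brackets for commutators. Then

$$\begin{aligned}(\mathbf I-\mathbf M\mathbf J_{\tau(b)})\chi_b\mathbf v={}&\chi_b(\mathbf I-\mathbf M\mathbf J_\tau)\mathbf v+[\chi_b,\mathbf M]\mathbf J_\tau\mathbf v\\&+\mathbf M[\chi_b,\mathbf J_\tau]\mathbf v+\mathbf M(\mathbf J_\tau-\mathbf J_{\tau(b)})\chi_b\mathbf v.\end{aligned}\tag{17}$$

We estimate the last three terms. Plancherel's theorem in both variables and (14) give

$$\|[\chi_b,\mathbf M]\mathbf f\|_\sharp\le\delta(R)\|\mathbf f\|,\qquad\delta(R)^2=\frac1{2\pi}\int|\hat\chi(\eta)|^2\,\Omega(|\eta|/R)^2\,d\eta,$$

for every $\mathbf f\in L^2(\mathbb R)$. By dominated convergence, $\delta(R)\to0$ as $R\to\infty$.

Next, the components of $[\chi_b,\mathbf J_\tau]\mathbf v$ are

$$\int_0^{\tau_{ij}(t)}\big(\chi_b(t)-\chi_b(t-\sigma)\big)v_{ij}(t-\sigma)\,d\sigma.$$

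Minkowski's inequality gives $\|[\chi_b,\mathbf J_\tau]\mathbf v\|_\sharp\le\bar\tau^2\|\chi'\|R^{-1}\|\mathbf v\|$.

Finally, $(\mathbf J_\tau-\mathbf J_{\tau(b)})\chi_b\mathbf v$ vanishes unless $|t-b|\le R+\bar\tau$, and there $|\tau_{ij}(t)-\tau_{ij}(b)|\le\mu(R+\bar\tau)$. Each component is thus dominated by the convolution of $|\chi_bv_{ij}|$ with the indicator of an interval of length $2\mu(R+\bar\tau)$. Its $\sharp$-norm is at most $2\mu(R+\bar\tau)\|\mathbf v\|$.

Apply (16) to $\chi_b\mathbf v$ with the frozen delays, integrate the squared inequality over $b$, and use (17):

$$\|\mathbf v\|\le C\|(\mathbf I-\mathbf M\mathbf J_\tau)\mathbf v\|+C\big(\delta(R)+R^{-1}+\mu(R+\bar\tau)\big)\|\mathbf v\|.$$

Choose $R$ large and then $\mu$ small, so that the last coefficient is at most $1/2$. Neither choice depends on the graph. With a larger constant, (16) now holds for all admissible time-varying delays.

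*Step 5: convergence.* The delays $\theta\tau_{ij}(t)$, $0\le\theta\le1$, are all admissible. By the Cauchy–Schwarz inequality, $\|\mathbf J_{\theta\tau}-\mathbf J_{\theta'\tau}\|\le\bar\tau|\theta-\theta'|^{1/2}$. The causal operators $\mathbf I-\mathbf M\mathbf J_{\theta\tau}$ preserve $L^2(0,\infty)$ and equal $\mathbf I$ at $\theta=0$. By Lemma II.2, equation (13) has a solution in $L^2(0,\infty)$.

Equation (13) is a Volterra equation with a bounded kernel, so its locally square-integrable solution is unique. The actual signal $\mathbf v$ is therefore in $L^2$. Thus $\mathbf z$ is the state of an exponentially stable system with an $L^2$ input, and $\mathbf z(t)\to\mathbf 0$. ∎

### Proof of Lemma IV.10

Regard $P=\det(\lambda\mathbf I-\mathbf L)/\lambda$ as a polynomial in $\lambda$ and the edge weights. It is monic of degree $N-1$ in $\lambda$. It has degree exactly one in each weight, since an edge contributes a rank-one term to $\mathbf L$ and appears in its trace.

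We claim that $P$ is irreducible. In a nontrivial factorization into two factors, both may be taken monic and of positive degree in $\lambda$, and each weight occurs in exactly one of them. A factor containing no weight would divide $\lambda^{N-1}$, as one sees by setting all weights to zero. Then $P$ would vanish at $\lambda=0$, contradicting connectivity.

Both factors therefore contain weights. By connectivity, two adjacent edges have weights $a$ and $b$ in different factors. Setting the other weights to zero and $\lambda=1$ gives

$$P=1-2a-2b+3ab.$$

This is not a product of a function of $a$ and a function of $b$, because $1\cdot3\ne(-2)^2$. The claim follows.

Let $\mathbf c\perp\mathbf 1$ be a fixed nonzero real vector, and let $\boldsymbol\xi_k$ be orthonormal eigenvectors of $\mathbf L$. Then

$$\sum_{k=2}^N\frac{(\mathbf c^{\rm T}\boldsymbol\xi_k)^2}{\lambda-\lambda_k}=\frac{P_{\mathbf c}}{P},\qquad P_{\mathbf c}=\frac{\mathbf c^{\rm T}\operatorname{adj}(\lambda\mathbf I-\mathbf L)\,\mathbf c}{\lambda}.$$

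Since $\operatorname{adj}\mathbf L$ is a multiple of $\mathbf 1\mathbf 1^{\rm T}$, the numerator $P_{\mathbf c}$ is a polynomial. It has degree $N-2$ in $\lambda$, with leading coefficient $\|\mathbf c\|^2$. By irreducibility and Gauss's lemma, the resultant of $P$ and $P_{\mathbf c}$ in $\lambda$ is a nonzero polynomial in the weights.

Outside its zero set, which has measure zero, the fraction has $N-1$ poles counted with multiplicity. The sum on the left then shows that $\lambda_2,\dots,\lambda_N$ are distinct and that every $\mathbf c^{\rm T}\boldsymbol\xi_k$, $k\ge2$, is nonzero. Applying this to the finitely many vectors $\mathbf e_i-\mathbf 1/N$ and $\mathbf e_i-\mathbf e_j$, $i\ne j$, proves the lemma. ∎
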